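# Relating the DNF Size of Horn Functions to their Minimal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The characteristic models of a Horn function are its minimal models with respect to $n+1$ particular assignments. For every assignment, the number of minimal models is at most the DNF size of the function, and this is the standard guarantee that a model based representation is small. We ask whether the guarantee has a converse. Suppose that a function has at most $\mu\ge2$ minimal models with respect to *every* assignment. Must it have a short DNF?

Our main result is that such a Horn function has a DNF with $\mu^{O(\log^2\mu)}$ terms, regardless of the number of variables and clauses. No polynomial bound holds, since some Horn functions need $\mu^{\Omega(\log\mu)}$ terms.

With two positive literals per clause the DNF size can be exponential in $\mu$. However, for expressions with $m$ clauses and a fixed number of positive literals per clause, it is quasi-polynomial in $n$, $m$ and $\mu$. As an application, both translations between Horn expressions and characteristic models can be performed in time quasi-polynomial in $n$, $m$ and $\mu$.

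## 1. Introduction

A knowledge base can be stored as a formula, or as a selection of its models on which queries are evaluated (Kautz, Kearns, & Selman, 1995; Khardon & Roth, 1996). The monotone theory (Bshouty, 1995) explains how to make the selection. Given a function $f$ and an assignment $b$, one keeps the set $\min_b(f)$ of models whose difference from $b$ is minimal under inclusion. The assignments $b$ that are needed depend on the query language. For Horn queries they are the assignments with at most one zero, and the models kept are the *characteristic models*. The set $\min_b(f)$ is also of interest in itself: it lists the minimal repairs of a state $b$ which violates the constraints $f$, as in belief update (Winslett, 1988).

The size of these representations is controlled by the inequality

$$|\min\nolimits_b(f)|\le |DNF(f)|, \tag{1}$$

where $|DNF(f)|$ is the least number of terms in a DNF for $f$. For a particular $b$ it can be very loose. In his study of the translation between Horn expressions and characteristic models, Khardon (1995) points out that a Horn function can have few characteristic models and an exponential DNF size. Computing a DNF is therefore not an efficient route to the characteristic models.

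In his example, however, the large DNF has a simple cause. There is another assignment $b$, with many zeros, for which (1) is an equality. We ask whether this is always the cause. Define the *monotone width* of $f$ to be

$$\mu(f)=\max_{b\in\{0,1\}^n}|\min\nolimits_b(f)|.$$

Does a Horn function of small monotone width have a short DNF? Or can a Horn knowledge base have few repairs in every state, and still have no short DNF?

### 1.1 An Example

Consider first $F_r=(x_1\to y_1)\cdots(x_r\to y_r)$. It has $2r+1$ characteristic models, and multiplying out gives a DNF with $2^r$ terms. Let $b$ set every $x_i$ to 1 and every $y_i$ to 0. Each clause can be repaired in two ways, independently of the others. Hence $\mu(F_r)=|DNF(F_r)|=2^r$.

Now consider

$$W=(x_1x_2\to x_3)(x_1x_3\to x_2)(x_2x_3\to x_1),$$

whose models are $000,100,010,001,111$. If $b$ is a model then $\min_b(W)=\{b\}$. The other three assignments are symmetric, and $\min_{110}(W)=\{100,010,111\}$. Thus $\mu(W)=3$. On the other hand, no implicant covers two of $100,010,001,111$, so $W$ needs four terms. Different assignments see different parts of the DNF, and none sees all of it. The question is how large this effect can be.

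For arbitrary functions it is exponential: the parity of $n$ variables has monotone width $n$ and DNF size $2^{n-1}$. A positive answer must therefore use the Horn structure.

### 1.2 Overview of the Paper

Throughout, $\mu\ge2$ is an integer upper bound on $\mu(f)$. Our main result says that every Horn function satisfies

$$|DNF(f)|\le \mu^{O(\log^2\mu)}.$$

Together with (1), this shows that the logarithms of the DNF size and of the monotone width are polynomially related. Every Horn function with a large DNF has a single assignment that witnesses this fact, up to a quasi-polynomial loss.

We then show that a superpolynomial loss is unavoidable. There are Horn expressions with $n$ variables and $n$ clauses whose monotone width is at most $n^4$ and whose DNF size is $n^{\Omega(\log n)}$. We do not close the gap between the two exponents.

Next we consider $k$-quasi Horn expressions, which have at most $k$ positive literals per clause. For fixed $k$, a quasi-polynomial bound holds if the number of variables $n$ and the number of clauses $m$ are taken into account. Exponential gaps appear if the bound on either $k$ or $m$ is dropped. Figure 1 summarizes the results.

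| Class | Upper bound on $\log\lvert DNF(f)\rvert$ | Lower bound in the worst case |
|---|---|---|
| Horn, any length | $O(\log^3\mu)$ | $\Omega(\log^2\mu)$ |
| $k$-quasi Horn, $m$ clauses | $O(k^4\log\mu\,\log m\,\log(nm))$ | $k$, with $n,m,\mu=O(k^2)$ |
| 2-quasi Horn, any length | none polynomial in $\log(n\mu)$ | $\mu-1$ |

Figure 1: DNF size in terms of monotone width

Lastly, we return to the translation problems. Khardon (1995) proved that both directions are equivalent to a decision problem, and Babin (2026) proved that this problem is co-NP-complete. Having few clauses and few characteristic models therefore does not make translation polynomial, unless P = NP. We show that having few clauses and small monotone width makes it quasi-polynomial.

We are not aware of earlier work on the converse of (1). Feldman and Shoham (2022) compute $\min_b(f)$ with a number of satisfiability tests that depends on $|\min_b(f)|$ instead of $|DNF(f)|$. They exploit the gap for a given $b$, and do not bound it for the worst $b$.

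The closest converse concerns the number $ess(f)$ of Čepek, Kučera, and Savický (2012). This is the largest number of non-models no two of which falsify a common implicate. Hellerstein and Kletenik (2013) showed that it determines the *CNF* size of a Horn function within a factor of $n$. The dual number $ess^d(f)$ counts models no two of which satisfy a common implicant. Since $\mu(f)\le ess^d(f)\le|DNF(f)|$, our theorem shows in particular that $ess^d(f)$ determines the *DNF* size of a Horn function up to a quasi-polynomial.

Section 2 gives the definitions, Section 3 proves the main result, and Section 4 proves the lower bound. Section 5 treats quasi Horn expressions, Section 6 treats translation, and Section 7 concludes.

## 2. Preliminaries

We consider Boolean functions over a set $V$ of $n$ variables. Logarithms are to base 2. An *implicant* of $f$ is a term which implies $f$, and an *implicate* is a clause implied by $f$. A function is *Horn* if it has a 1-quasi Horn expression. The models of a Horn function are closed under bitwise conjunction.

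### 2.1 Minimal Models

Write $x\le_b y$ if $y$ differs from $b$ wherever $x$ does. Then $\min_b(f)$ is the set of $\le_b$-minimal models of $f$. A satisfiable term has a unique $\le_b$-least satisfying assignment. An implicant therefore covers at most one element of $\min_b(f)$, which proves (1).

For a Horn function, the set $char(f)$ of characteristic models is the union of the sets $\min_b(f)$ over the assignments $b$ with at most one zero. Every model is a bitwise conjunction of characteristic models (Kautz et al., 1995; Khardon & Roth, 1996).

It is convenient to identify an assignment with the set of variables that it sets to **zero**. We write $\mathcal U$ for the family of models in this notation. If $Z$ is the zero set of $b$, we write $\mathrm{Min}(Z)$ for $\min_b(f)$. Its members are the sets $Q\in\mathcal U$ whose symmetric difference $Q\triangle Z$ is minimal. The following claim holds for every Boolean function, and says that every model lies above a minimal one.

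**Claim 1** *For every $U\in\mathcal U$ and $Z\subseteq V$ there is a $Q\in\mathrm{Min}(Z)$ with $U\cap Z\subseteq Q\subseteq U\cup Z$.*

### 2.2 Implicants of Horn Functions

Let $f$ be Horn, so that $\mathcal U$ is closed under union. A *support* of a variable $v$ is a minimal member of $\mathcal U$ containing $v$. Every support of $v$ belongs to $\mathrm{Min}(\{v\})$. Thus supports are characteristic models, and each variable has at most $\mu$ of them.

For $A\in\mathcal U$ define

$$N(A)=\{v\in V\mid A\cup\{v\}\in\mathcal U\}.$$

Closure under union immediately gives the following properties.

**Claim 2** *Let $A,B\in\mathcal U$.*

*(1) $A\subseteq N(A)$, and if $A\subseteq B$ then $N(A)\subseteq N(B)$.*

*(2) If $v\in B\subseteq A\cup\{v\}$ then $v\in N(A)$.*

*(3) Every set $U$ with $A\subseteq U\subseteq N(A)$ belongs to $\mathcal U$.*

By (3), the term that sets $A$ to zero and $V\setminus N(A)$ to one is an implicant. We say that $A$ *covers* $U$ if $A\subseteq U\subseteq N(A)$. To bound the DNF size, it suffices to find a small subfamily of $\mathcal U$ that covers all the models.

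For the function $W$ we have $N(\emptyset)=\emptyset$, which gives the term $x_1x_2x_3$. Also $N(\{x_1,x_2\})=V$, which gives the term $\overline{x_1}\,\overline{x_2}$.

## 3. Monotone Width Bounds the DNF Size

**Theorem 1** *If $f$ is a Horn function and $\mu(f)\le\mu$, where $\mu\ge2$, then $|DNF(f)|\le\mu^{O(\log^2\mu)}$.*

The proof uses four lemmas. Lemmas 1 and 2 allow us to cover a model by a union of few supports. By themselves they would give a bound that depends on $n$. Lemmas 3 and 4 remove this dependence, by reducing the variables that need attention to a list of size $\mu^{O(1)}$.

In this section $f$ is as in the theorem, and $d=\lfloor\log\mu\rfloor$. The first lemma says that $f$ cannot contain a large pattern like the one in $F_r$.

**Lemma 1** *Let $A,E_1,\dots,E_r\in\mathcal U$, let $v_i\in E_i$, and put $B_i=A\cup\bigcup_{l\ne i}E_l$. Then $v_i\notin N(B_i)$ for at most $d$ indices $i$.*

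**Proof:** Absorb into $A$ every $E_i$ for which $v_i\in N(B_i)$. This leaves the other sets $B_i$ unchanged, so we may assume that $v_i\notin N(B_i)$ for all $i$. In particular $v_i\notin E_l$ for $l\ne i$, so the $v_i$ are distinct.

Let $Z=\{v_1,\dots,v_r\}$. For $I\subseteq\{1,\dots,r\}$ let $A_I=A\cup\bigcup_{i\in I}E_i$. By Claim 1 there is a $Q_I\in\mathrm{Min}(Z)$ with

$$A_I\cap Z\subseteq Q_I\subseteq A_I\cup Z.$$

If $i\in I$ then $v_i\in Q_I$. If $i\notin I$ then $Q_I\subseteq B_i\cup\{v_i\}$, so $v_i\notin Q_I$ by Claim 2(2). The sets $Q_I$ are therefore distinct, and $2^r\le\mu$. ∎

For $F_r$, take $A=\emptyset$, $E_i=\{x_i,y_i\}$ and $v_i=y_i$. All $r=\log\mu(F_r)$ indices are counted, so the lemma is tight.

The next lemma is an instance of the sampling argument of Clarkson (1995), in the leave-one-out form of Gärtner and Welzl (2001). We use it twice, so we state it for abstract tasks.

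**Lemma 2** *Let $\mathcal T$ be a set of at most $s$ tasks, $s\ge1$, with a set $E_T\in\mathcal U$ for each task $T$. Suppose that a relation "$A$ settles $T$" is defined for $A\in\mathcal U$, and that:*

*(i) if $A$ settles $T$, then so does every member of $\mathcal U$ containing $A$;*

*(ii) for every $A\in\mathcal U$ and every sequence of tasks $T_1,\dots,T_{2d}$, there are at most $d$ indices $i$ such that $A\cup\bigcup_{l\ne i}E_{T_l}$ does not settle $T_i$.*

*Then every $A\in\mathcal U$ can be extended to settle all the tasks, by adding at most $2d(\log s+1)$ of the sets $E_T$.*

**Proof:** Let $R\ne\emptyset$ be the set of tasks not settled by $A$. Draw $T_1,\dots,T_{2d}$ independently and uniformly from $R$. By (ii) and symmetry, $A\cup\bigcup_{l<2d}E_{T_l}$ fails to settle $T_{2d}$ with probability at most $1/2$. Hence some choice of $T_1,\dots,T_{2d-1}$ settles at least half of $R$.

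Add these sets to $A$ and repeat. By (i), no task remains after $\lfloor\log s\rfloor+1$ rounds. ∎

The total number of supports is not bounded in terms of $\mu$. For example, $(x\to y_1)\cdots(x\to y_r)$ has monotone width 2, and each $\{x,y_i\}$ is a support. These supports all become the same model $\{x\}$ when their own variable is removed.

This suggests a definition. If $e$ is a support of $v$, the *reduced support* of the pair $(v,e)$ is $e\setminus\{v\}$ when this set belongs to $\mathcal U$, and is $e$ otherwise. In both cases the reduced support $E$ satisfies $E\in\mathcal U$ and $v\in N(E)$. Let $\mathcal E$ be the family of all reduced supports.

**Lemma 3** $|\mathcal E|\le4\mu^4$.

**Proof:** Let $M=|\mathcal E|>0$. For each member of $\mathcal E$ fix a pair $(v,e)$ that produces it. Draw $E_0,\dots,E_\mu$ independently and uniformly from $\mathcal E$. Let $(v_i,e_i)$ be their pairs, and put $Z=\{v_0,\dots,v_\mu\}$. A variable has at most $\mu$ supports, so $\Pr[v_i=u]\le\mu/M$ for every variable $u$. We bound three events.

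*(a) For some $i$, a support $e\ne e_i$ of $v_i$ is contained in $e_i\cup Z$.* Condition on $E_i$. For each of the at most $\mu$ supports $e\ne e_i$, fix a variable $u\in e\setminus e_i$, which exists by minimality of $e_i$. The containment requires $u=v_l$ for some $l\ne i$. Summing over $i$, $e$ and $l$, the probability is at most $(\mu+1)\mu^3/M$.

*(b) For some $i<l$, the set $e_i\triangle e_l$ is contained in $Z$ but not in $\{v_i,v_l\}$.* Condition on $E_i$ and $E_l$, and fix a variable of $e_i\triangle e_l$ outside $\{v_i,v_l\}$. It must come from another draw. The probability is at most $\mu^2/M$ for each pair $i,l$.

*(c) For some $i<l$, the set $e_i\triangle e_l$ is contained in $\{v_i,v_l\}$.* Condition on $E_i$. The event implies $e_l=S\cup\{v_l\}$, where $S$ is $e_i$ or $e_i\setminus\{v_i\}$. For a fixed $S$, we count the reduced supports produced by pairs of the form $(v,S\cup\{v\})$.

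- If $v\in S$, the reduced support is $S$ or $S\setminus\{v\}$. The latter occurs for at most one $v$, since if $S\setminus\{v\}\in\mathcal U$ then $S$ is not a support of any other variable.
- If $v\notin S$, the reduced support is $S$ when $S\in\mathcal U$. Otherwise it is $S\cup\{v\}$, which then belongs to $\mathrm{Min}(S)$.

This gives at most $\mu+2$ sets for each $S$. The probability is at most $(2\mu+4)/M$ for each pair $i,l$.

Suppose that none of the events occurs. Choose $Q_i\in\mathrm{Min}(Z)$ with $e_i\cap Z\subseteq Q_i\subseteq e_i\cup Z$. Since $v_i\in Q_i$, the set $Q_i$ contains a support of $v_i$. As (a) fails, this support is $e_i$, and so $Q_i\setminus Z=e_i\setminus Z$. As (b) and (c) fail, these $\mu+1$ sets are distinct. This contradicts $|\mathrm{Min}(Z)|\le\mu$.

The probabilities therefore sum to at least 1. Using $\mu\ge2$ we get

$$M\le(\mu+1)\mu^3+\binom{\mu+1}{2}(\mu^2+2\mu+4)\le4\mu^4.\qquad∎$$

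We would like to use the reduced supports as tasks. The difficulty is that a variable $v\in N(E)$ need not lie in $E$, whereas Lemma 1 requires adding it. Once added, it may help to complete a support of another variable. We set aside the few variables that can have this effect. For $A\in\mathcal U$ define

$$Y(A)=\bigcup\{E\setminus A\mid E\in\mathcal E,\ |E\setminus A|\le2d\},\qquad L(A)=\bigcup_{E\in\mathcal E}Y(A\cup E).$$

The list $L(A)$ is determined by $A$, and $|L(A)|\le2d|\mathcal E|^2=\mu^{O(1)}$.

**Lemma 4** *Let $A_0\subseteq U$ be members of $\mathcal U$. By adding $O(\log^2\mu)$ members of $\mathcal E$ to $A_0$, one can obtain a set $A_1\in\mathcal U$ with $A_1\subseteq U\subseteq N(A_1)\cup L(A_1)$.*

**Proof:** The tasks are the sets $E\in\mathcal E$ contained in $U$, and the set associated with the task $E$ is $E$ itself. Say that $A$ settles $E$ if

$$N(E)\subseteq N(A)\cup Y(A\cup E).$$

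If $A\subseteq A'$, every variable of $Y(A\cup E)$ lies in $A'$ or in $Y(A'\cup E)$. With Claim 2(1), this gives condition (i) of Lemma 2.

For condition (ii), fix $A$ and tasks $E_1,\dots,E_{2d}$. Put $B=A\cup\bigcup_lE_l$ and $B_i=A\cup\bigcup_{l\ne i}E_l$. Let $D$ be the set of indices $i$ such that $B_i$ does not settle $E_i$. For $i\in D$ choose

$$v_i\in N(E_i)\setminus\bigl(N(B_i)\cup Y(B)\bigr),$$

and let $Z=\{v_i\mid i\in D\}$. For distinct $i,l\in D$ we have $v_l\in N(E_l)\subseteq N(B_i)$. Hence the chosen variables are distinct, and $B_i'=B_i\cup(Z\setminus\{v_i\})$ belongs to $\mathcal U$.

We claim that $v_i\notin N(B_i')$. Otherwise $B_i\cup Z$ belongs to $\mathcal U$ and contains a support $e$ of $v_i$. Since $v_i\notin N(B_i)$, Claim 2(2) shows that $e$ contains some $v_l\notin B_i$ with $l\ne i$. Moreover $v_l\notin E_i$, because $E_i\subseteq B_l$ and $v_l\notin N(B_l)$. Thus $v_l\notin B$.

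Let $E$ be the reduced support of $(v_i,e)$. It contains $v_l$, and $E\setminus B\subseteq Z$ has at most $2d$ elements. So $v_l\in Y(B)$, contrary to the choice of $v_l$. This proves the claim.

Now apply Lemma 1 with the base $A\cup\bigcup_{l\notin D}E_l$ and the sets $E_i\cup\{v_i\}\in\mathcal U$, for $i\in D$. The union that omits the $i$th set is $B_i'$. Hence $|D|\le d$, which is condition (ii).

By Lemmas 2 and 3, adding $O(\log^2\mu)$ tasks to $A_0$ gives a set $A_1\subseteq U$ that settles every task. Each $v\in U$ has a support inside $U$. The corresponding reduced support $E$ is a task, and therefore $v\in N(E)\subseteq N(A_1)\cup L(A_1)$. ∎

**Proof of Theorem 1:** Given $U\in\mathcal U$, we construct a set that covers it in three steps.

First choose $A_0\in\mathrm{Min}(\emptyset)$ with $A_0\subseteq U$. Next obtain $A_1$ from Lemma 4.

Finally apply Lemma 2 with the variables of $U\cap L(A_1)$ as tasks. Let $E_v$ be a support of $v$ inside $U$, and say that $A$ settles $v$ if $v\in N(A)$. Conditions (i) and (ii) hold by Claim 2(1) and Lemma 1. We obtain a set $A_2\subseteq U$ by adding to $A_1$ at most $O(\log^2\mu)$ supports of variables in $L(A_1)$. Since $N(A_2)$ contains both $N(A_1)$ and $U\cap L(A_1)$, the set $A_2$ covers $U$.

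It remains to count the sets $A_2$ that arise as $U$ varies. There are at most $\mu$ choices for $A_0$. The set $A_1$ is specified by $O(\log^2\mu)$ choices from the fixed family $\mathcal E$. Given $A_1$, the set $A_2$ is specified by $O(\log^2\mu)$ choices among at most $\mu|L(A_1)|$ supports. Each choice has $\mu^{O(1)}$ options, so the total is $\mu^{O(\log^2\mu)}$. ∎

Negating a variable changes neither $\mu(f)$ nor $|DNF(f)|$. The theorem therefore holds for all renamable Horn functions, which include the satisfiable 2-CNF expressions.

## 4. The Gap is not Polynomial

A repair for one assignment may need only a few variables, while an implicant has to take care of many assignments at once. Tournaments show this difference clearly. A set of vertices has at most one unbeaten member, but dominating the whole set may take logarithmically many vertices.

**Theorem 2** *For infinitely many $n$ there is a Horn expression $f$ with $n$ variables and $n$ clauses such that $\mu(f)\le n^4$ and $|DNF(f)|\ge n^{(\log n)/8}$.*

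**Proof:** Given a tournament on $V$, let $f$ have the clause

$$\Bigl(\bigwedge_{u\text{ beats }v}x_u\Bigr)\to x_v$$

for each $v\in V$. Then $U\in\mathcal U$ if and only if every vertex of $U$ is beaten by a vertex of $U$.

We first show that $\mu(f)\le n^4$ for every tournament with $n\ge2$. Fix $Z$, let $Q\in\mathrm{Min}(Z)$, and put $S=Q\cap Z$. Every $v\in Z\setminus S$ beats all of $Q$, since otherwise $Q\cup\{v\}$ would be a model closer to $Z$. The subsets $S$ of $Z$ such that $Z\setminus S$ beats all of $S$ form a chain, because two incomparable ones would give two vertices beating each other. Thus there are at most $n+1$ choices for $S$.

We claim that $|Q\setminus Z|\le3$. By minimality of $Q$, it suffices to extend $S$ to a model using at most three vertices of $Q$. If $S$ is not a model, some $w\in S$ beats the rest of $S$. Let $P\ne\emptyset$ be the set of vertices of $Q$ that beat $w$.

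- If $P$ contains a directed triangle, adding this triangle to $S$ gives a model.
- Otherwise $P$ is transitive, and some $a\in P$ beats the rest of $P$. Some $a'\in Q$ beats $a$. It is neither $w$ nor in $P$, so $w$ beats $a'$. Then $S\cup\{a,a'\}$ is a model.

Hence $\mu(f)\le(n+1)\sum_{i\le3}\binom ni\le n^4$.

For the DNF size, let $q$ be a large integer, $s=4^q$ and $n=s^2$. Call a set $U$ of $s$ vertices *good* if, for every $q$ of its vertices, some other vertex of $U$ beats all of them. Following Erdős (1963), in a random tournament a fixed $U$ fails to be good with probability at most $s^q(1-2^{-q})^{s-q}$. This tends to 0. We can therefore fix a tournament in which at least half of the $s$-sets are good. Every good set is a model.

Suppose that an implicant is satisfied by a good set $U$, and let $A\subseteq U$ be the set of variables that it fixes to zero. For every $v\in U\setminus A$, the zero set $A\cup\{v\}$ also satisfies the implicant. So $v$ is beaten by a vertex of $A$. As $U$ is good, this forces $|A|\ge q+1$.

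The fraction of $s$-sets that contain such an $A$ is at most $(s/n)^{q+1}=s^{-(q+1)}$. Covering the good sets therefore takes at least $s^{q+1}/2\ge s^q=n^{(\log n)/8}$ terms. ∎

In particular these functions satisfy $|DNF(f)|\ge\mu(f)^{(\log\mu(f))/128}$. The DNF size is not polynomial even in $\mu(f)$, $n$ and the number of clauses together.

## 5. Quasi Horn Expressions

The proof of Theorem 1 rests on closure under union, which fails for quasi Horn expressions. In this section we recover a bound by a different argument, at the price of counting the variables and clauses.

### 5.1 Short Expressions

**Theorem 3** *Let $f$ have a $k$-quasi Horn expression with $n\ge2$ variables and at most $m$ clauses, where $k\ge1$ and $m\ge2$. If $\mu(f)\le\mu$, where $\mu\ge2$, then*

$$|DNF(f)|\le\mu^{O(k^4\log m\,\log(nm))}.$$

We may assume that no clause is a tautology. Let $pos(C)$ and $neg(C)$ be the sets of variables appearing positively and negatively in a clause $C$. A zero set $U$ satisfies $C$ if it meets $neg(C)$ or does not contain $pos(C)$.

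To cover a model, we must name one true literal in every clause, using few bits. We first show how to do this for most clauses, and then correct the errors by voting. This is the scheme that Moran and Yehudayoff (2016) use for sample compression.

A *hint* is a pair $(A,g)$, where $A\subseteq V$ and $g$ is a partial function on the clauses with $g(C)\in pos(C)$. Fix a model $U$. The hint is *admissible* if $A\subseteq U$. It is *correct* on $C$ if $A$ meets $neg(C)$, or if $g(C)$ is defined and is not in $U$.

**Lemma 5** *There is a set $\mathcal H$ of at most $\mu^{O(k^3\log(nm))}$ hints with the following property. For every model $U$ and every distribution $\sigma$ on the clauses, some admissible hint in $\mathcal H$ is incorrect with $\sigma$-probability at most $1/(8k)$.*

**Proof:** Put $t=\lceil16k(\log\mu+2)\rceil$ and $\varepsilon=1/(32k^2t)$. Fix an order on the variables and an order on their subsets. A hint of $\mathcal H$ is specified by:

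- a set $A_0$ of at most $1/\varepsilon$ variables;
- clauses $C_1,\dots,C_{2t-1}$;
- a set $S\subseteq\bigcup_{i\le t}pos(C_i)$, and a set $B\in\mathrm{Min}(S)$.

There are at most $(n+1)^{1/\varepsilon}m^{2t}2^{kt}\mu$ specifications, which is within the stated bound.

The hint has $A=A_0\cup B$. To define $g(C)$, put $C_{2t}=C$. Call a clause *open* if its negative part is disjoint from $A_0$. Let

$$F=\bigcup_{i\le2t,\ C_i\text{ open}}neg(C_i),\qquad Z=\Bigl(\bigcup_{i\le2t}pos(C_i)\Bigr)\setminus F.$$

Let $Q$ be the first member of $\mathrm{Min}(Z)$ with $B\cap Z\subseteq Q\subseteq B\cup Z$. If $pos(C)$ meets $F$, then $g(C)$ is the first variable of $pos(C)\cap F$. Otherwise it is the first variable of $pos(C)\setminus Q$, if there is one.

Given $U$ and $\sigma$, we choose a specification as follows. Start with $A_0=\emptyset$. While some $v\in U$ appears negatively in open clauses of total probability greater than $\varepsilon$, add $v$ to $A_0$. This stops after at most $1/\varepsilon$ steps.

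Next draw $C_1,\dots,C_{2t}$ independently from $\sigma$. Put $S=U\cap\bigcup_{i\le t}pos(C_i)$. Let $B$ be the first member of $\mathrm{Min}(S)$ with $S\subseteq B\subseteq U$, which exists by Claim 1. The resulting hint is admissible and does not depend on $C_{2t}$. It suffices to show that it is incorrect on $C=C_{2t}$ with probability at most $1/(8k)$.

If it is incorrect, then $C$ is open and $B$ is disjoint from $neg(C)$. There are two cases.

In the first case $pos(C)$ meets $F$. Then $g(C)\in pos(C)\cap U$, and $g(C)$ appears negatively in an open clause $C_i$ with $i<2t$. By the choice of $A_0$, this has probability at most $2tk\varepsilon=1/(16k)$.

In the second case $pos(C)\subseteq Z$. Since $neg(C)\subseteq F$, the set $neg(C)$ is disjoint from $B\cup Z$, and hence from $Q$. As $Q$ satisfies $C$, the value $g(C)$ is defined. It lies in $U$, because the hint is incorrect. For $Q'\in\mathrm{Min}(Z)$ define

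$$Err(Q')=\{i\le2t\mid pos(C_i)\cap Z\cap U\not\subseteq Q'\}.$$

The second case implies $2t\in Err(Q)$. On the other hand, $Err(Q)$ never contains an index $i\le t$, since for such an index

$$pos(C_i)\cap Z\cap U\subseteq S\cap Z\subseteq B\cap Z\subseteq Q.$$

We now use the double sample argument of Vapnik and Chervonenkis (1971). Permuting the $2t$ clauses at random changes neither their distribution nor $Z$. For a fixed $Q'\in\mathrm{Min}(Z)$ with at least $j$ errors, the probability that all its errors fall in the second half is at most $2^{-j}$. Therefore $\Pr[|Err(Q)|\ge j]\le\mu2^{-j}$, and

$$\mathbb E\,|Err(Q)|\le\sum_{j\ge1}\min(1,\mu2^{-j})\le\log\mu+2.$$

Permuting only the last $t$ clauses does not change $Q$. Hence

$$\Pr[2t\in Err(Q)]=\mathbb E\,|Err(Q)|/t\le1/(16k).$$

Adding the two cases completes the proof. ∎

**Proof of Theorem 3:** Fix a model $U$. By Lemma 5 and the minimax theorem, there is a distribution on the admissible hints of $\mathcal H$ that is incorrect on each clause with probability at most $1/(8k)$.

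Put $a=\lceil2\log m\rceil$, and draw $r=(k+1)a$ hints independently. For a given clause, the expected number of incorrect hints is at most $a/4$. The probability of at least $a$ incorrect hints is therefore at most $(e/4)^a<1/m$. So there are admissible hints $(A_1,g_1),\dots,(A_r,g_r)$ with fewer than $a$ incorrect on each clause.

These hints determine a term. Set $A=\bigcup_iA_i$ to zero. For every clause $C$ with $neg(C)\cap A=\emptyset$, set to one the variable that occurs most often among $g_1(C),\dots,g_r(C)$, breaking ties by the fixed order.

For such a clause, more than $ka$ hints name a variable of $pos(C)\setminus U$. One of these variables gets more than $a$ votes, while every variable of $U$ gets fewer than $a$. The chosen variable is thus outside $U$.

Hence $U$ satisfies the term. The term contains a literal of every clause, so it is an implicant. At most $|\mathcal H|^r$ terms arise in this way. ∎

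### 5.2 Lifting the Restrictions

Theorem 3 restricts both the number of clauses and the number of positive literals in a clause. Neither restriction suffices alone.

**Theorem 4** *For every $r\ge4$:*

*(1) there is a 2-quasi Horn function $f$ on $2r$ variables with $\mu(f)\le r+1$ and $|DNF(f)|\ge2^r$;*

*(2) there is a CNF expression $f$ with $r$ clauses, each of $r-1$ literals, on $\binom r2$ variables, with $\mu(f)\le2r$ and $|DNF(f)|\ge2^{r-1}$.*

**Proof:** For (1), take $r$ pairs of variables $(x_i,y_i)$. Let $f$ be false if and only if exactly one pair has the value $00$. This is the conjunction of the clauses

$$x_i\vee y_i\vee\bigvee_{l\ne i}\overline{z_l},$$

over all $i$ and all choices $z_l\in\{x_l,y_l\}$.

Let $b$ be a non-model, whose only $00$ pair is the $i$th. A minimal repair either flips one variable of that pair, or turns one other pair into $00$. Hence $\mu(f)\le r+1$.

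Consider the $2^r$ models with exactly one zero in each pair. If a term is satisfied by two of them, then it omits both variables of some pair. Setting that pair to $00$ in one of the two models gives a non-model that satisfies the term. So each of these models needs its own term.

For (2) we use the negation of the sink function of Chattopadhyay, Mande, and Sherif (2020). The variables orient the edges of the complete graph on $r$ vertices. For each vertex, a clause says that it has an outgoing edge.

A non-model has a unique sink $w$, and every repair reverses some edge $u\to w$. If $u$ has another outgoing edge, this reversal suffices. At most one vertex $u$ has no other outgoing edge. For this vertex one must also reverse an edge $u'\to u$ with $u'\ne w$, and these two reversals suffice. Hence $\mu(f)\le2r$.

An implicant must fix an outgoing edge at each vertex, so it has at least $r$ literals. The fraction of assignments that are models is $1-r2^{1-r}\ge1/2$. Hence at least $2^{r-1}$ terms are needed. ∎

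## 6. An Application to Translation

Khardon (1995) studies two problems. In CCM one is given a Horn expression and computes its characteristic models. In SID one is given the characteristic models and computes a Horn expression. We combine Theorem 1 with the following result.

**Theorem 5 (Ehrenfeucht & Haussler, 1989)** *A function of $n\ge2$ variables that has a CNF and a DNF with a total of $s\ge2$ clauses and terms has a decision tree with $2^{O(\log n\,\log^2s)}$ leaves.*

**Corollary 1** *Let $f$ have a Horn expression $H$ with $n$ variables and $m$ clauses. Then $char(f)$ can be computed from $H$, and some Horn expression for $f$ can be computed from $char(f)$, in time quasi-polynomial in $n+m+\mu(f)$.*

**Proof:** For $S\subseteq V$, let $S^\circ$ be the largest member of $\mathcal U$ contained in $S$, if there is one. From $H$ it can be found by forward chaining. From $char(f)$ it is the union of the zero sets contained in $S$.

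Consider the restriction that sets $A$ to zero and $P$ to one. It has a model if and only if $(V\setminus P)^\circ$ exists and contains $A$. It is identically true if and only if $A\in\mathcal U$ and $V\setminus P\subseteq N(A)$. Thus either representation lets us test in polynomial time whether a restriction is constant.

By Theorems 1 and 5, $f$ has a decision tree of quasi-polynomial size. We find one by the search procedure of Ehrenfeucht and Haussler. Define the *rank* of a leaf to be 0. The rank of an inner node is the larger rank of its two children, plus one if they are equal. The rank of a tree is at most the logarithm of its number of leaves.

To search with rank bound $\rho$, return a leaf if the function is constant, and otherwise fail if $\rho=0$. If $\rho>0$, try each restriction of one variable with the bound $\rho-1$, and fail if none succeeds. At the first success, search the opposite restriction with the bound $\rho$, and either join the two trees or fail.

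Restricting a tree does not increase its rank, so the search succeeds whenever a tree of rank at most $\rho$ exists. The number of tests satisfies

$$T(n,\rho)\le1+2nT(n-1,\rho-1)+T(n-1,\rho),$$

and is therefore $(2n)^{O(\rho)}$. Trying $\rho=0,1,2,\dots$ finds a tree in quasi-polynomial time, without knowing $m$ or $\mu(f)$.

The true leaves give a DNF. To get $\min_b(f)$, take the $\le_b$-least assignment of each term and keep the minimal ones. Doing this for the $n+1$ assignments with at most one zero gives $char(f)$.

Each false leaf $(A,P)$ gives a Horn implicate that is false throughout the leaf. If $(V\setminus P)^\circ$ does not exist, take the negative clause on $P$. Otherwise take $(\bigwedge P)\to v$, for some $v\in A\setminus(V\setminus P)^\circ$. The conjunction of these clauses is $f$. ∎

## 7. Conclusions

DNF size is the usual sufficient condition for a small model based representation. We have shown that, for Horn functions, it is also necessary up to a quasi-polynomial, if the minimal models are to be few with respect to every assignment. The relation is not polynomial. It fails for 2-quasi Horn functions in general, and it extends to short expressions with a bounded number of positive literals per clause.

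The exact rate remains open. The largest DNF size of a Horn function of monotone width at most $\mu$ lies between $\mu^{\Omega(\log\mu)}$ and $\mu^{O(\log^2\mu)}$. The extra logarithm in the upper bound comes from the repeated halving in Lemma 2.
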